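\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{Claim}{Claim}
\newcommand{\alg}{\texttt{A-FCB}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\hAlt}{\widehat{\mathrm{Alt}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Leading-Order Regret of Differentially Private\\ Federated Combinatorial Bandits with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competing agents that buy from the same producers can learn the producers' qualities faster together, but they want their purchases to stay private. Solanki et al.\ gave an individual regret bound of $O(\ln(nT)/n)$ for this quality-constrained combinatorial bandit, for $n$ identical agents that disclose every observation. How much of this gain survives when the agents differ and require differential privacy? We propose \alg, an $(\epsilon,0)$-private algorithm in which each agent broadcasts twice. Its individual regret is $O(1+\ln(1/\epsilon)+(\ln T)/n)$, uniformly in $n$, $T$ and $\epsilon\le1$, for heterogeneous agents and without a known separation margin. We also determine the optimal leading constant. For a fixed number of identical agents and $1/T\le\epsilon\le1$, the best individual regret of a consistent $(\epsilon,0)$-private algorithm is
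\[
(C+o(1))\Big(\ln\frac1\epsilon+\frac{\ln(\epsilon T)}{n}\Big),
\]
where $C$ is the optimal single-agent constant. For heterogeneous agents it is given by an explicit linear program. Thus the full $n$-fold gain survives exactly when $\epsilon=T^{-o(1)}$.
\end{abstract}

\section{Introduction}

Manufacturers often source the same component from a common pool of producers. Each manufacturer, or \emph{agent}, has its own prices and supply limits, and must keep the average quality of its purchases above a threshold. Quality is learned only by buying, so each agent faces a combinatorial multi-armed bandit (CMAB) with an unknown feasible set. Pooling observations divides the expense of learning. It also shows competitors what an agent has been buying.

Solanki et al.~\cite{solanki} introduced this model. Their Theorem~1 bounds each agent's regret over $T$ rounds by $O(\ln(nT)/n)$. It assumes that all $n$ agents have the same costs and capacities, that a separation margin $\gamma$ for the quality constraint is known, and that raw observations are exchanged in every round. Their heterogeneous and private algorithms are evaluated by simulation, and they leave a private regret bound open.

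\smallskip
\noindent\textbf{Our Approach and Contributions.}
Differential privacy (DP) limits what an agent learns from others, but it leaves the agent free to use its own data. For about $1/\epsilon$ rounds, messages can carry almost no information. An agent can get through this period alone, at regret of order $\ln(1/\epsilon)$. Afterwards it can hide occasional test purchases, which we call \emph{audits}, among its ordinary ones and report them almost without noise. This gives the Audited Federated Combinatorial Bandit algorithm, \alg. Our contributions are the following.
\begin{enumerate}
\item We prove individual regret $O(1+\ln(1/\epsilon)+(\ln T)/n)$ under pure DP, for heterogeneous agents, with two broadcasts per agent (Theorem~\ref{thm:upper}). The bound holds for every quality vector, including those with ties or a tight constraint, and no margin is given to the algorithm. For fixed $\epsilon$ it recovers the rate of~\cite{solanki}, up to an additive constant that the first round already makes necessary.
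\item We prove a lower bound with the same leading term (Theorem~\ref{thm:lower}). The bounds match for every fixed $n$ and arbitrary $\epsilon=\epsilon_T\le 1$, and also for a range of growing $n$ (Corollary~\ref{cor:main}).
\item For identical agents we compute the leading term in closed form (Claim~\ref{claim:hom}). With $\epsilon=T^{-a}$ and $0\le a\le1$, federation multiplies the optimal regret by exactly $a+(1-a)/n$.
\end{enumerate}

\section{Related Work}

The single-agent problem is due to Deva et al.~\cite{deva}. Optimal regret constants are classically given by information-constrained linear programs~\cite{lai,graves}, also for CMAB~\cite{combes}. We use the estimate, plan and verify scheme of Lattimore and Szepesv\'ari~\cite{end}. Our program differs from the classical one in having two kinds of exploration, only one of which can be shared.

\smallskip
\noindent\textit{Federated MAB.}
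Without privacy, order-optimal individual regret is attainable with constant communication~\cite{yang23}. Shidani and Vakili~\cite{shidani} match a collaborative lower bound up to absolute constants, typically in two rounds of communication. Heterogeneous action sets are studied in~\cite{yang22,blanchard}, and Wang et al.~\cite{free} use one agent's optimal arm as free exploration for the others. These works treat single-arm pulls and have no unknown constraint.

\smallskip
\noindent\textit{Privacy-preserving MAB.}
When a learner's own actions must be private, regret of order $(\ln T)/\epsilon$ is unavoidable~\cite{chen,azize}. Federated models instead protect what is disclosed to other agents~\cite{dubey,zhou,li}. In such a model, Li and Song~\cite{li} obtain a privacy term of order $(\ln T)^{3/2}/\epsilon$ for a fixed number of agents.

The closest work is that of Luu~\cite{luu}, on joint DP with one new person per round. There the non-private constant is attainable if and only if $\epsilon\ln T\to\infty$, and two arms already force regret of order $\min\{T,1/\epsilon\}$. We borrow Luu's idea of hiding rare exploration among plays of a good incumbent, which is a form of amplification by subsampling~\cite{balle}. The logarithmic dependence on $1/\epsilon$ and its exact interaction with $n$ are, to our knowledge, new. We also use randomized response~\cite{warner} and shared random rounding~\cite{repro}. Our lower bound combines group privacy with a change of measure through an intermediate environment, in the spirit of~\cite{azize}.

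\section{Preliminaries}

\subsection{Federated Combinatorial Bandits}

There are $m$ producers with unknown qualities $q\in[0,1]^m$, $n$ agents, and a known horizon $T\ge3$. Agent $j$ has costs $c_{ij}$ and integer capacities $k_{ij}\ge1$, which together form its \emph{type}. As in~\cite{solanki}, these are inputs of the algorithm, and we treat them as public. Types come from an arbitrary fixed finite catalogue, which is no restriction when $n$ is fixed.

In each round, agent $j$ buys a vector $s\in S_j=\prod_i\{0,\dots,k_{ij}\}$. It observes an independent Bernoulli$(q_i)$ outcome for each unit from producer $i$. We scale money so that the revenue coefficient $\rho$ of~\cite{solanki} is $1$. For a quality vector $p$ and the threshold $\alpha$, put
\[
r_j(s,p)=\sum_i s_i(p_i-c_{ij}),\qquad g(s,p)=\sum_i s_i(p_i-\alpha).
\]
Let $d$ be the largest total capacity of a type. Both functions are nondecreasing and $d$-Lipschitz in $p$ for the maximum norm $\|\cdot\|$. A vector $s$ is \emph{feasible} if $g(s,q)\ge0$; in particular $0$ is feasible. Let $v_j$ be the largest feasible revenue and $O_j$ the set of feasible vectors attaining it. Let $F_j$ be the union of their supports, and $F=\bigcup_jF_j$.

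\smallskip
\noindent\textit{Regret.}
A feasible $s$ has loss $\Delta_j(s)=v_j-r_j(s,q)$. An infeasible $s$ has loss
\[
\Delta_j(s)=L_j=\max\{L_0,\ v_j-\min_{s'\in S_j}r_j(s',q)\},
\]
where $L_0>0$ is known. A small $L_0$ gives the penalty of~\cite{solanki} whenever that penalty is positive, and a large $L_0$ gives a fixed fine. The individual regret is $\Reg_j(q)=\mathbb E\sum_{t\le T}\Delta_j(s_j^t)$.

Fix $\sigma\in(0,1]$ that is at most every positive loss and at most $|g(s,q)|$ for every infeasible $s$, over all types. It exists by finiteness and is used only in the analysis. We write $K$ for constants, changing from line to line, that depend only on $m,\alpha,L_0,q$ and the catalogue. Constants $K_\xi$ may also depend on an accuracy $\xi$. \emph{No constant depends on $n$, $T$, $\epsilon$ or the assignment of types.}

\subsection{Differential Privacy}

Draw in advance a \emph{table} with the outcome of every unit available to every agent in every round. An agent that buys $l$ units sees the first $l$ outcomes of the corresponding cell. To describe a change in a procurement history, we use an \emph{override pattern}. For each triple (producer, agent, round), it either leaves the quantity to the algorithm or imposes a quantity within capacity. Regret is measured without overrides.

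\begin{definition}\label{def:dp}
An algorithm is $(\epsilon,\delta)$-private if, for every table, all agents $u\ne j$, all override patterns $\omega,\omega'$ that differ in one entry of agent $u$, and every event $\mathcal E$ about the purchases of $j$,
\[
\Pr\nolimits_\omega(\mathcal E)\le e^\epsilon\Pr\nolimits_{\omega'}(\mathcal E)+\delta .
\]
\end{definition}

If all quantities of $u$ are imposed, its history is a fixed input, as in Definition~1 of~\cite{solanki}. Definition~\ref{def:dp} also covers runs in which $u$ reacts to the change. Our algorithm is private in both cases. Our lower bound uses the second. We take $0<\epsilon\le1$ throughout.

\subsection{Standard Inequalities}

Let $\kl$ be the Bernoulli relative entropy, which is lower semicontinuous on $[0,1]^2$, and let $0\cdot\infty=0$. We use the following facts~\cite{book}. Pinsker's inequality is $\kl(z,\mu)\ge2(z-\mu)^2$. If $\bar X$ is the mean of $N$ independent Bernoulli$(\mu)$ variables and $J\subseteq[0,1]$ is a closed interval, the Chernoff and Hoeffding bounds give
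\begin{equation}\label{eq:chernoff}
\Pr(\bar X\in J)\le e^{-N\min_{z\in J}\kl(z,\mu)},\qquad \Pr(|\bar X-\mu|\ge t)\le2e^{-2Nt^2}.
\end{equation}
The Bretagnolle--Huber inequality is $P(\mathcal E^c)+Q(\mathcal E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

\section{Optimal Regret in Private Federated Combinatorial Bandits}

Define
\[
A=\ln\min\{1/\epsilon,T\},\qquad B=\ln T,\qquad \Lambda=A+\frac{B-A}{n}.
\]
Then $\max\{A,B/n\}\le\Lambda\le B$.

A \emph{design} for agent $j$ is a function $x:S_j\to[0,\infty)$, giving the number of times each vector is bought. Designs of different agents are added after extending them by zero. Let $\iota$ be the design that buys $\one=(1,\dots,1)$ once. Put
\[
N_i(x)=\sum_sx(s)s_i,\qquad \cost_j(x)=\sum_sx(s)\Delta_j(s),\qquad I(x,\lambda)=\sum_iN_i(x)\,\kl(q_i,\lambda_i).
\]
For a set of producers $G\supseteq F_j$, let $\Alt_j(G)$ consist of the $\lambda\in[0,1]^m$ such that $\lambda=q$ on $G$, every $\kl(q_i,\lambda_i)$ is finite, and some \emph{witness} $s\in S_j$ has $g(s,\lambda)\ge0$ and $r_j(s,\lambda)>v_j$. Under such a $\lambda$, every vector of $O_j$ keeps its revenue and feasibility but is no longer optimal. In particular, the witness is not in $O_j$.

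Our benchmark $V$ is the infimum of $\max_j\cost_j(x_j+y_j)$ over designs $(x_j,y_j)_{j\in[n]}$ such that, for every $j$,
\begin{align}
I(x_j,\lambda)&\ge A &&\text{for all }\lambda\in\Alt_j(F_j),\label{eq:own}\\
I\Big(x_j+\sum_{u\in[n]}y_u,\ \lambda\Big)&\ge B &&\text{for all }\lambda\in\Alt_j(F).\label{eq:shared}
\end{align}
Here $x_j$ is early exploration, which helps only $j$, and $y_j$ is later exploration, which helps everyone. The single-agent constant is
\[
C_j=\inf\{\cost_j(x): I(x,\lambda)\ge1\text{ for all }\lambda\in\Alt_j(F_j)\}.
\]

\begin{theorem}\label{thm:upper}
\alg\ is $(\epsilon,0)$-private, and each agent makes at most two broadcasts, of $O(\ln^2T)$ bits each. For every $q\in[0,1]^m$ and $\xi>0$ there is $K_\xi$ such that, for all $n$, $T$, $\epsilon$ and all assignments of types,
\[
\max_j\Reg_j(q)\le V+\xi\Lambda+K_\xi .
\]
In particular, $\max_j\Reg_j(q)\le K\big(1+\ln(1/\epsilon)+(\ln T)/n\big)$. The algorithm does not depend on $q$, $\sigma$ or $\xi$.
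\end{theorem}

\begin{theorem}\label{thm:lower}
For every $q$ and $\xi>0$ there are $K_\xi$ and a finite set $\mathcal N\ni q$ of quality vectors with the following property. For all $n$, $T$, $\epsilon$, all assignments of types and all $\delta\le\epsilon/T$, every $(\epsilon,\delta)$-private algorithm, with unrestricted communication, satisfies
\[
\max_j\Reg_j(q)\ge V-\xi\Lambda-K_\xi\big(1+\min\{A,\ln n\}+\ln(1+\bar\Reg)\big),
\]
where $\bar\Reg=\max_j\max_{\lambda\in\mathcal N}\Reg_j(\lambda)$. With $A$ in place of $\min\{A,\ln n\}$, the bound holds for non-private algorithms too.
\end{theorem}

Both theorems are proved in Section~\ref{sec:alg}. We first evaluate $V$ and show that its constraints are stable.

\smallskip
\noindent\textbf{Homogeneous Setting.}
Identical agents each pay for the first $A$ units of information and split the remainder.

\begin{Claim}\label{claim:hom}
If all agents have the same type, with single-agent constant $C$, then $V=C\Lambda$.
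\end{Claim}
\begin{proof}
Here $F=F_j$. If $z$ is feasible in the definition of $C$, then $x_j=Az$ and $y_j=(B-A)z/n$ satisfy \eqref{eq:own}--\eqref{eq:shared}. So $V\le C\Lambda$. Conversely, \eqref{eq:own} gives $\cost(x_j)\ge AC$ for $j\ge2$, and \eqref{eq:shared} gives $\cost(x_1)+\sum_u\cost(y_u)\ge BC$. Adding these, the total cost is at least $((n-1)A+B)C=nC\Lambda$.
\end{proof}

\noindent\textbf{Heterogeneous Setting.}
The order $\Lambda$ persists, because every agent can sample every producer.

\begin{Claim}\label{claim:het}
Let $\kappa=d^2/(2\sigma^2)$. Then $I(\kappa\iota,\lambda)\ge1$ for all $\lambda\in\Alt_j(F_j)$. Consequently $C_j\le\kappa\Delta_j(\one)$ and $V\le\kappa\Lambda\max_j\Delta_j(\one)$.
\end{Claim}
\begin{proof}
The witness of $\lambda$ is infeasible or suboptimal under $q$. Hence its value of $g$ or of $r_j$ rises by at least $\sigma$ from $q$ to $\lambda$, and $\|\lambda-q\|\ge\sigma/d$. Pinsker's inequality gives the first statement. For $V$, take $x_j=\kappa A\iota$ and $y_j=\kappa(B-A)\iota/n$, and note that $\Alt_j(F)\subseteq\Alt_j(F_j)$.
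\end{proof}

The next lemma reduces the constraints to finitely many and makes them robust to estimation error. For $G\supseteq F_j$, define the compact set
\[
Z_j(G)=\{\lambda\in[0,1]^m:\ \lambda=q\text{ on }G,\text{ and some }s\in S_j\setminus O_j\text{ has }g(s,\lambda)\ge0,\ r_j(s,\lambda)\ge v_j\}.
\]
It contains $\Alt_j(G)$.

\begin{lemma}\label{lem:stable}
For every $\xi>0$ there are a finite set $\mathcal N_j(G)\subseteq\Alt_j(G)$ and a relatively open set $U\subseteq[0,1]^{2m}$ containing $\{q\}\times Z_j(G)$ with the following property. If $\ell\ge0$ and a sum of designs $x$ has $I(x,\lambda')\ge\ell$ for all $\lambda'\in\mathcal N_j(G)$, then
\[
\sum_iN_i\big((1+\xi)x+\xi\ell\iota\big)\,\kl(z_i,\mu_i)\ge\ell\qquad\text{for all }(z,\mu)\in U .
\]
\end{lemma}
\begin{proof}
We choose a neighbourhood of $(q,\lambda)$ for each $\lambda\in Z_j(G)$. If some $\kl(q_i,\lambda_i)$ is infinite, take the open set on which $\sum_i\kl(z_i,\mu_i)>1/\xi$. There the term $\xi\ell\iota$ suffices.

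Otherwise, let $s$ be as in the definition of $Z_j(G)$. Some $i$ has $s_i>0$ and $\lambda_i>q_i$, since otherwise monotonicity would give $s\in O_j$. This $i$ is outside $G$, and $\lambda_i<1$ because the divergence is finite. Raise $\lambda_i$ slightly to get $\lambda'\in\Alt_j(G)$ with $\kl(q_i,\lambda'_i)<(1+\xi)\kl(q_i,\lambda_i)$. Take the set of $(z,\mu)$ such that $(1+\xi)\kl(z_k,\mu_k)>\kl(q_k,\lambda'_k)$ for every $k$ at which the right side is positive. This set is open and contains $(q,\lambda)$. On it, the term $(1+\xi)x$ contributes at least $I(x,\lambda')$.

Let $U$ be the union of a finite subcover, and let $\mathcal N_j(G)$ collect the corresponding $\lambda'$.
\end{proof}

There are finitely many types and sets $G$. All constants drawn from this lemma can therefore be chosen independently of $n$.

\section{\alg: Audited Federated Combinatorial Bandit}\label{sec:alg}

\noindent\underline{Section Outline}: We first prove the lower bound, which explains the design of the algorithm. We then describe how agents plan their exploration and present \alg. The last two subsections prove the privacy and regret parts of Theorem~\ref{thm:upper}. We assume $\xi\le1/2$ throughout. It suffices to prove the theorems with $K\xi\Lambda$ in place of $\xi\Lambda$ and then rescale $\xi$.

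\subsection{The Trade-off between Privacy and Regret}

Replacing the other agents' early observations changes the probability of any behaviour of $j$ by a bounded factor. This remains true at the end of the horizon, so those observations never become useful to $j$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal N$ consist of $q$ and all the sets $\mathcal N_j(G)$, over all types and all $G\supseteq F_j$. Put $t_0=\lfloor e^A/n\rfloor$. Let $x_j(s)$ and $y_j(s)$ be the expected numbers of times, under $q$, that $j$ buys $s$ in rounds $t\le t_0$ and $t>t_0$. Then $\cost_j(x_j+y_j)=\Reg_j(q)$.

Fix $j$, $G\in\{F_j,F\}$ and $\lambda\in\mathcal N_j(G)$. Let $P_q$ and $P_\lambda$ be the laws of the run under $q$ and $\lambda$. Let $Q$ be its law when the cells of agents $u\ne j$ in rounds $t\le t_0$ are drawn from $q$, and all other cells from $\lambda$.

\emph{Step 1: privacy.} Take two tables that differ only in those early cells. Override the corresponding quantities to zero, one at a time. The run then no longer depends on those cells, so we can switch tables and remove the overrides again. This takes $\nu\le2mnt_0\le2me^A$ steps, with $\nu\epsilon\le2m$ and $\nu\delta\le2m/T$. Apply Definition~\ref{def:dp} at each step and average over the tables. Every event $\mathcal E$ about the purchases of $j$ then satisfies
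\begin{equation}\label{eq:group}
Q(\mathcal E)\le e^{2m}\big(P_\lambda(\mathcal E)+2m/T\big).
\end{equation}

\emph{Step 2: change of measure.} For $1\le t\le T$, let $\mathcal E_t$ be the event that $j$ buys from $O_j$ in at least half of the first $t$ rounds. Under $q$, vectors outside $O_j$ have loss at least $\sigma$. Under $\lambda$, vectors in $O_j$ have positive loss. Since $\mathcal N$ is finite, Markov's inequality and \eqref{eq:group} give
\[
P_q(\mathcal E_t^c)+Q(\mathcal E_t)\le K_\xi(1+\bar\Reg)/t .
\]
By the Bretagnolle--Huber inequality, the relative entropy of $P_q$ with respect to $Q$ on the first $t$ rounds is at least $\ln t-\ln(1+\bar\Reg)-K_\xi$. By the chain rule, this relative entropy is $I(x_j,\lambda)$ for $t=t_0$, and $I(x_j+\sum_uy_u,\lambda)$ for $t=T$.

If $t_0\ge1$, then $\ln t_0\ge A-\ln(2n)$ and $A\ge\ln n$. If $t_0=0$, then $A<\ln n$, and we use $I\ge0$. In both cases, \eqref{eq:own} and \eqref{eq:shared} hold on $\mathcal N_j(F_j)$ and $\mathcal N_j(F)$ respectively, up to a deficit of
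\[
\theta=\min\{A,\ln n\}+\ln(1+\bar\Reg)+K_\xi .
\]

\emph{Step 3: repair.} By Claim~\ref{claim:het}, adding $\kappa\theta\iota$ to $x_j$ removes both deficits. By Lemma~\ref{lem:stable}, the designs
\[
(1+\xi)(x_j+\kappa\theta\iota)+\xi A\iota\qquad\text{and}\qquad(1+\xi)y_j+\xi(B/n)\iota
\]
satisfy all of \eqref{eq:own}--\eqref{eq:shared}. Hence $V\le(1+\xi)\max_j\Reg_j(q)+K\theta+K\xi\Lambda$. Dividing by $1+\xi$ and using $V\le K\Lambda$ gives the bound.

For a non-private algorithm take $t_0=0$. Then $Q=P_\lambda$, Step~1 is unnecessary, and the deficit has $A$ in place of $\min\{A,\ln n\}$.
\end{proof}

\subsection{Allocating Exploration}

Set
\[
(\chi,h)=\begin{cases}(1,B)&\text{if }\Lambda\ge B^{2/3},\\ (0,\max\{1,\Lambda\})&\text{otherwise,}\end{cases}
\qquad A'=A+\sqrt h .
\]
Local learning runs at \emph{scale} $h$, and shared learning at scale $B$. The flag $\chi$ says whether an agent reuses its early samples in its final test. When $\chi=0$ we have $n\ge B/\Lambda>B^{1/3}$, so the group can replace those samples cheaply. In both cases
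\begin{equation}\label{eq:scales}
\Lambda\le h\le B,\qquad A'\le2h,\qquad 1\le\sqrt h\le1+\Lambda^{3/4}.
\end{equation}

\noindent\textbf{Reading an Estimate.}
At scale $H\in\{h,B\}$ we use the tolerance $\eta=\eta_H=1/\lceil H^{1/20}\rceil$, which is at least $H^{-1/20}/2$. Given an estimate $p\in[0,1]^m$, define the following.
\begin{itemize}
\item A vector $s$ is \emph{plausible} if $g(s,p)\ge-d\eta$. Let $\hat s_j(p)$ maximize $r_j(s,p)$ over plausible $s\in S_j$, with value $\hat v_j$.
\item $\hat O_j$ is the set of plausible $s\in S_j$ with $r_j(s,p)\ge\hat v_j-2d\eta$. The union of their supports is $\hat F_j$, and $\hat F=\bigcup_j\hat F_j$.
\item The estimated loss $\hat\Delta_j(s)$ is $0$ on $\hat O_j$ and $\hat v_j-r_j(s,p)$ on the other plausible vectors. Elsewhere it is $\max\{L_0,\hat v_j-\min_{s'}r_j(s',p)\}$.
\item $\hAlt_j(G)$ is the set of $\lambda\in[0,1]^m$ such that $|\lambda_i-p_i|\le4\eta$ for $i\in G$, and some $s\in S_j\setminus\hat O_j$ has $g(s,\lambda)\ge0$ and $r_j(s,\lambda)\ge\hat v_j-d\eta$.
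\end{itemize}
All ties, here and below, are broken by a fixed common rule.

\begin{lemma}\label{lem:read}
Suppose $8d\eta<\sigma$.
\begin{enumerate}
\item[(i)] If $\|p-q\|\le\eta$, then $\hat O_j=O_j$, $|\hat v_j-v_j|\le d\eta$, $|\hat\Delta_j-\Delta_j|\le2d\eta$, and $\Alt_j(G)\subseteq\hAlt_j(G)$ for $G\supseteq F_j$.
\item[(ii)] Let $p$ be arbitrary and $G\supseteq\hat F_j$. If $|p_i-q_i|\le4\eta$ on $G$ and $\hat s_j(p)\notin O_j$, then $q\in\hAlt_j(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Passing from $q$ to $p$ changes $g$ and $r_j$ by at most $d\eta$. So the plausible vectors are exactly the feasible ones, and $|\hat v_j-v_j|\le d\eta$. Members of $O_j$ have $r_j(s,p)\ge\hat v_j-2d\eta$. Members of $\hat O_j$ have $r_j(s,q)\ge v_j-4d\eta>v_j-\sigma$. Thus $\hat O_j=O_j$, and the other statements follow from the definitions.

(ii) Members of $\hat O_j$ are supported in $G$, so their values of $g$ and $r_j$ change by at most $4d\eta$. Hence $g(\hat s_j(p),q)\ge-5d\eta>-\sigma$, and $\hat s_j(p)$ is feasible. As it is not optimal, $v_j\ge\hat v_j-4d\eta+\sigma>\hat v_j+4d\eta$. Every $s\in\hat O_j$ has $r_j(s,q)\le\hat v_j+4d\eta$. So any vector of $O_j$ lies outside $\hat O_j$, and it shows that $q\in\hAlt_j(G)$.
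\end{proof}

\noindent\textbf{The Plan.}
Let
\[
D(p_i,\lambda_i)=\min\{\kl(z,\mu):\ z,\mu\in[0,1],\ |z-p_i|\le2\eta,\ |\mu-\lambda_i|\le\eta\},
\]
which is finite, and let $\hat I(x,\lambda)=\sum_iN_i(x)D(p_i,\lambda_i)$. The \emph{plan for $p$ at scale $H$} minimizes $\max_j\sum_s\hat\Delta_j(s)(x_j(s)+y_j(s))$ over designs with entries in $[0,H^2]$ such that, for every $j$,
\begin{align}
\hat I(x_j,\lambda)&\ge A'&&\text{for all }\lambda\in\hAlt_j(\hat F_j),\label{eq:hown}\\
\hat I\Big(\chi x_j+\sum_uy_u,\ \lambda\Big)&\ge B&&\text{for all }\lambda\in\hAlt_j(\hat F).\label{eq:hshared}
\end{align}
The feasible region is compact. If it is empty, there is no plan. If $\chi=0$, then $x_j$ does not occur in \eqref{eq:hshared}, and we choose a minimizer in which each $x_j$ has the least estimated cost subject to \eqref{eq:hown} and the bound on entries.

\begin{lemma}\label{lem:plan}
Put $\beta=\xi\Lambda+\sqrt h$. There is a constant $H_0=K_\xi$ such that, if $H\ge H_0$ and $\|p-q\|\le\eta_H$, the plan exists and
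\[
\cost_j(x_j+y_j)\le V+K\beta\quad\text{for all }j .
\]
If $\chi=0$, then also $AC_j\le\cost_j(x_j)\le AC_j+K\beta$.
\end{lemma}
\begin{proof}
Take $H_0$ large enough for Lemma~\ref{lem:read}(i), so that $\hat F_j=F_j$ and $\hat F=F$. Consider the pairs $(z,\mu)\in[0,1]^{2m}$ with $\|z-p\|\le2\eta$ and $\|\mu-\lambda\|\le\eta$ for some $\lambda\in\hAlt_j(G)$. For small $\eta$, uniformly over $\|p-q\|\le\eta$, they all lie in the set $U$ of Lemma~\ref{lem:stable}. Otherwise a sequence of such pairs with $\eta\to0$ would have a limit point outside $U$. By Lemma~\ref{lem:read}(i) and the finiteness of $S_j$, that point would lie in $\{q\}\times Z_j(G)\subseteq U$. Therefore, for large $H_0$,
\begin{equation}\label{eq:transfer}
I(x,\cdot)\ge\ell\text{ on }\Alt_j(G)\quad\Longrightarrow\quad\hat I\big((1+\xi)x+\xi\ell\iota,\cdot\big)\ge\ell\text{ on }\hAlt_j(G).
\end{equation}

Take $(x^\circ,y^\circ)$ satisfying \eqref{eq:own}--\eqref{eq:shared} with value at most $V+\xi\Lambda$. Mass that $x_j^\circ$ or $y_j^\circ$ puts on $O_j$ contributes nothing to the constraints, so delete it. All entries are then at most $(V+\xi\Lambda)/\sigma\le K\Lambda$, and $N_i(x_j^\circ)\le K_1\Lambda$ for a constant $K_1$. Set
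\begin{align*}
x'_j&=(1+\xi)\big(x_j^\circ+\kappa\sqrt h\,\iota\big)+\xi A'\iota,\\
y'_j&=(1+\xi)\big(y_j^\circ+(1-\chi)(K_1\Lambda/n)\iota\big)+\xi(B/n)\iota .
\end{align*}
The term $\kappa\sqrt h\,\iota$ raises the level in \eqref{eq:own} to $A'$. When $\chi=0$, the $n$ terms $(K_1\Lambda/n)\iota$ together supply at least as many units of each producer as any one $x_j^\circ$. So \eqref{eq:transfer} shows that $(x',y')$ satisfies \eqref{eq:hown}--\eqref{eq:hshared}. By \eqref{eq:scales}, its entries are at most $Kh\le H^2$ for large $H_0$.

If $\chi=0$, then $1/n<B^{-1/3}\le\xi$ for large $H_0$. Hence in both cases $\cost_j(x_j'+y_j')\le V+K\beta$. Estimated and true losses both vanish on $O_j$. Elsewhere their ratio is in $[1-\xi,1+\xi]$ once $2d\eta\le\xi\sigma$. The true cost of the plan is therefore at most $\frac{1+\xi}{1-\xi}(V+K\beta)$, which is again of the form $V+K\beta$.

Now let $\chi=0$. The same comparison, starting from a design that satisfies \eqref{eq:own} at cost at most $AC_j+\xi\Lambda$, gives $\cost_j(x_j)\le AC_j+K\beta$. Finally, $D(p_i,\lambda_i)\le\kl(q_i,\lambda_i)$ and $\Alt_j(F_j)\subseteq\hAlt_j(F_j)$. So \eqref{eq:hown} implies \eqref{eq:own}, and $\cost_j(x_j)\ge AC_j$.
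\end{proof}

\subsection{\alg: Algorithm}

Algorithm~\ref{alg:main} is assembled from five operations.

\smallskip
\noindent\textbf{Rounding.} For each scale $H$, a public shift $\zeta$ is drawn uniformly from $\{0,\eta^2,\dots,\eta-\eta^2\}$. There is a single shift if $h=B$. To round an estimate, replace each coordinate by the midpoint of its cell in the grid $\zeta+\eta\mathbb Z$, and clip to $[0,1]$.

\smallskip
\noindent\textbf{Batches.} Let $b=\lceil B^{0.9}/n\rceil$. Given a plan, the \emph{own batch} of $j$ has $\lceil x_j(s)\rceil$ copies of each $s$, $\lceil\sqrt h\rceil$ copies of $\one$, and $\lceil h^2\rceil$ copies of each vector in $\hat O_j$. Its \emph{shared batch} has $\lceil y_j(s)\rceil$ copies of each $s$, $b$ copies of $\one$, and $\lceil B^2\rceil$ copies of each vector in $\hat O_j$. A batch at scale $H$ has at most $M_H=(2\max_j|S_j|+1)\lceil H^2\rceil$ vectors.

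\smallskip
\noindent\textbf{Confirmation.} A collection of bits \emph{confirms} $p$ at scale $H$ if, for every producer $i$, the mean of its bits is within $2\eta_H$ of $p_i$.

\smallskip
\noindent\textbf{Fallback.} \textsf{Fallback}$(H)$ buys $\one$ for $\lceil H^2\rceil$ rounds. It returns $\hat s_j$, computed at scale $H$ from the means of these new outcomes.

\smallskip
\noindent\textbf{Audits.} An audit of $s$ with noise $f\in(0,1/2]$ occupies a \emph{block} of $W=\lceil f^{-d}/\epsilon\rceil$ rounds. The agent buys $s$ in one secret, uniformly random round of the block. Its \emph{report} is the string of outcomes, with each bit flipped independently with probability $f$. Under an override, the outcomes from producer $i$ are first truncated or padded with zeros to length $s_i$. Each audit uses fresh private coins.

\begin{algorithm}[ht]
\caption{\alg, for agent $j$ (execution stops after round $T$)}\label{alg:main}
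\begin{enumerate}
\item \textbf{Learn alone} (exactly $3M_h$ rounds, scale $h$). Buy $\one$ for $\lceil\sqrt h\rceil$ rounds and round the means to get $p^j$. If a plan for $p^j$ exists, buy its own batch. If the outcomes of this batch confirm $p^j$, set $\bar s_j=\hat s_j(p^j)$. In all other cases set $\bar s_j=\textsf{Fallback}(h)$. Buy $\bar s_j$ for the rest of the stage.
\item \textbf{Estimate together} ($b$ blocks, noise $1/4$). Audit $\one$ in each block, and buy $\bar s_j$ in the other rounds. \emph{Broadcast the reports.} Let $z_i$ be the mean of all agents' reported bits for producer $i$. Round $(2z_i-\frac12)_i$ at scale $B$ to get $p$.
\item \textbf{Explore together} ($M_B$ blocks, noise $\eta_B/2$, scale $B$). If a plan for $p$ exists, audit the vectors of its shared batch, one per block in a fixed order. In all other rounds buy $\bar s_j$ if $\chi=1$, and $\hat s_j(p)$ if $\chi=0$. \emph{Broadcast the reports.}
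\item \textbf{Commit} (scale $B$). If $\chi=1$, $p^j\ne p$ and a plan for $p$ exists, buy the own batch of that plan and use it in place of the Stage~1 batch. \emph{Accept} if the plan for $p$ exists, the pooled Stage~3 reports confirm $p$, and, when $\chi=1$, the own batch also confirms $p$. Buy $\hat s_j(p)$ from then on if accepting. Otherwise run $\textsf{Fallback}(B)$ and buy its output from then on.
\end{enumerate}
\end{algorithm}

Each broadcast has at most $dM_B=O(\ln^2T)$ bits.

\subsection{\alg: Privacy Guarantee}

We prove more than Definition~\ref{def:dp} asks. Change the overrides and outcomes of agent $u$ arbitrarily in one round, for all producers at once. We show that the joint law of all messages and all other agents' purchases changes by a factor of at most $e^\epsilon$.

Condition on the public shifts and the other agents' coins. Their messages and purchases are then functions of the reports of $u$. The blocks are fixed in advance, and the vector audited in each block is determined by earlier broadcasts. Given the earlier reports, the next report of $u$ equals a string $o$ of the prescribed length with probability
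\[
\frac1W\sum_{t\in\text{block}}\pi_t(o),
\]
where $\pi_t$ is the law of the report when the secret round is $t$. The law $\pi_t$ depends only on the audited vector and on the overrides and outcomes of $u$ in round $t$. In particular, it does not depend on $\bar s_u$.

A report has at most $d$ bits, so $f^d\le\pi_t(o)\le1$. Changing one round therefore changes the displayed probability by a factor of at most $1+1/(Wf^d)\le e^\epsilon$. The probability of a sequence of reports is a product of such terms, and the changed round lies in at most one block. Hence \alg\ is $(\epsilon,0)$-private. \qed

\subsection{\alg: Regret Guarantee}

We first bound the probability of a wrong decision, and then the cost of exploration. For the analysis, let the algorithm continue past $T$, while counting losses only up to $T$. We enlarge $H_0$ when needed.

\begin{lemma}\label{lem:sound}
If $h\ge H_0$, then $\Pr(\bar s_j\notin O_j)\le Ke^{-A'}$. If $B\ge H_0$, the final choice of agent $j$ is outside $O_j$ with probability at most $K/T$.
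\end{lemma}
\begin{proof}
For $H\ge H_0$ we have $2\eta_H^2H^2\ge H^{1.9}/2\ge2H$. By \eqref{eq:chernoff} and Lemma~\ref{lem:read}(i), \textsf{Fallback}$(H)$ errs with probability at most $2me^{-2H}$. Since $A'\le2h$, it remains to bound the probability of accepting a wrong $\hat s_j$.

Consider Stage~4. Condition on the shifts, the samples that define the local estimates, the audit times and the Stage~2 reports. This fixes $p^j$, $p$ and all batches. The Stage~2 reports do not depend on Stage~1. Thus the own-batch outcomes and the Stage~3 report bits are independent Bernoulli variables. For producer $i$, their means are $q_i$ and $f+(1-2f)q_i$, both within $\eta/2$ of $q_i$. When $\chi=1$, the own batch is that of the plan for $p$, whether it was reused or bought again, because $h=B$.

Suppose that the plan exists and $\hat s_j(p)\notin O_j$. There are two cases.
\begin{itemize}
\item Some $i\in\hat F$ has $|p_i-q_i|>4\eta$. The reports include at least $B^2$ bits for $i$, and confirmation requires their mean to deviate by more than $\eta$ from its expectation. This has probability at most $2e^{-2B}$.
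\item No such $i$ exists. Then $q\in\hAlt_j(\hat F)$ by Lemma~\ref{lem:read}(ii). By \eqref{eq:chernoff}, $N$ bits of either kind for producer $i$ pass their test with probability at most $e^{-ND(p_i,q_i)}$. By independence and \eqref{eq:hshared}, acceptance has probability at most
\[
\exp\Big(-\hat I\Big(\chi x_j+\sum_uy_u,\ q\Big)\Big)\le e^{-B}.
\]
\end{itemize}
For Stage~1, condition on $p^j$ and apply the same two cases to the own batch, with $\hat F_j$ and \eqref{eq:hown}. They give the bounds $2e^{-2h}$ and $e^{-A'}$.
\end{proof}

\begin{proof}[Proof of the regret bound in Theorem~\ref{thm:upper}]
If $B<H_0$, then $T\le K_\xi$ and there is nothing to prove. So let $B\ge H_0$. Since $b\le1+\Lambda\le2h$ and $e^A=\min\{1/\epsilon,T\}$, the numbers of rounds of Stages 1, 2 and 3 within the horizon are at most
\begin{equation}\label{eq:lengths}
Kh^2,\qquad Khe^A,\qquad KB^{d+2}e^A .
\end{equation}
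Assume for now that $h\ge H_0$.

\emph{Good events.} Call an estimate at scale $H$ \emph{accurate} if, before rounding, it is within $\eta_H^2$ of $q$. After rounding it is then within $\eta_H^2+\eta_H/2\le\eta_H$ of $q$, so Lemmas~\ref{lem:read}(i) and~\ref{lem:plan} apply. The local estimate uses at least $\sqrt h$ bits per producer. The pooled estimate is unbiased and uses at least $B^{0.9}$. By \eqref{eq:chernoff}, they are inaccurate with probabilities at most
\begin{equation}\label{eq:pilot}
2me^{-h^{0.3}/8}\qquad\text{and}\qquad2me^{-B^{0.7}/32}.
\end{equation}
Each confirmation at scale $H$ uses at least $\sqrt H$ bits per producer. Given an accurate estimate, it fails only if some mean deviates by more than $\eta_H/2$ from its expectation. This has probability at most $2me^{-H^{0.4}/8}$.

Let $\mathcal G_{\rm loc}$ be the event that the local estimate of $j$ is accurate and is confirmed in Stage~1. Let $\mathcal G_{\rm pool}$ be the event that the pooled estimate is accurate and $j$ accepts in Stage~4. These events fail with probability at most $Ke^{-H^{0.3}/32}$, for $H=h$ and $H=B$ respectively.

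\emph{Exploitation.} By \eqref{eq:lengths}, $\bar s_j$ is used for at most $Kh^{d+2}e^A$ rounds. This count includes Stage~3 when $\chi=1$, since then $h=B$. By Lemma~\ref{lem:sound}, these rounds cost at most $Kh^{d+2}e^{-\sqrt h}\le K$ in expectation.

When $\chi=0$, the vector $\hat s_j(p)$ used in Stage~3 is optimal if the pooled estimate is accurate. Here $A\le\Lambda<B^{2/3}$. By \eqref{eq:lengths} and \eqref{eq:pilot}, these rounds cost at most
\[
KB^{d+2}\exp\big(B^{2/3}-B^{0.7}/32\big)\le K .
\]
The final commitment costs at most $K$, by Lemma~\ref{lem:sound}.

\emph{Exploration.} The remaining rounds are the initial samples, the own batches, the audits and the fallbacks. There are at most $Kh^2$ of them in Stage~1, and at most $KB^2$ later. So Stage~1 exploration outside $\mathcal G_{\rm loc}$, and later exploration outside $\mathcal G_{\rm pool}$, each cost at most $K$ in expectation.

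Write $(x^{\rm loc},y^{\rm loc})$ and $(x^{\rm pool},y^{\rm pool})$ for the plans for $p^j$ and $p$. With an accurate estimate, the copies of vectors in $\hat O_j=O_j$ are free. On $\mathcal G_{\rm loc}$, Stage~1 exploration therefore costs at most $\cost_j(x_j^{\rm loc})+K\sqrt h$. On $\mathcal G_{\rm pool}$, the audits cost at most $\cost_j(y_j^{\rm pool})+Kb$, where $b\le1+\Lambda B^{-0.1}\le\beta$. We now apply Lemma~\ref{lem:plan}.
\begin{itemize}
\item Let $\chi=0$. On $\mathcal G_{\rm loc}$ we have $\cost_j(x^{\rm loc}_j)\le AC_j+K\beta$. On $\mathcal G_{\rm pool}$ we have
\[
\cost_j(y_j^{\rm pool})\le V+K\beta-\cost_j(x_j^{\rm pool})\le V-AC_j+K\beta,
\]
and Stage~4 has no exploration. Both bounds are nonnegative because $V\ge AC_j$. Their sum bounds the expected cost by $V+K\beta$.
\item Let $\chi=1$. The scales coincide, so all exploration outside $\mathcal G_{\rm loc}\cap\mathcal G_{\rm pool}$ costs at most $K$ in expectation. On this intersection, if $p^j=p$, the two plans coincide and the cost is at most $V+K\beta$. If $p^j\ne p$, it is at most $2V+K\beta$. Two accurate estimates round differently only if a grid point lies within $\eta^2$ of some $q_i$. At most three multiples of $\eta^2$ are that close to $q_i$, and each is a grid point with probability $\eta$. So this happens with probability at most $3m\eta\le\xi$. As $\xi V\le K\beta$, the expected cost is at most $V+K\beta$.
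\end{itemize}

Finally, suppose $h<H_0\le B$, so that $\chi=0$. Since $A\le h$, Stages 1 and 2 last at most $K_\xi$ rounds by \eqref{eq:lengths}. The bounds above for Stages 3 and 4 used only $B\ge H_0$, and they total at most $V+K\beta$.

In all cases $\Reg_j(q)\le V+K\xi\Lambda+K\sqrt h+K_\xi$. By \eqref{eq:scales}, $\sqrt h\le\xi\Lambda+K_\xi$. Rescaling $\xi$ proves the first bound of the theorem. The second follows from Claim~\ref{claim:het} and $\Lambda\le\ln(1/\epsilon)+(\ln T)/n$.
\end{proof}

\section{Consequences}

Consider a sequence of problems with a fixed catalogue and $\Lambda\to\infty$. Call an algorithm \emph{consistent} if $\max_j\Reg_j(\lambda)\le e^{o(\Lambda)}$ for every fixed $\lambda\in[0,1]^m$. For fixed $n$ this is the usual requirement of regret $T^{o(1)}$. By Theorem~\ref{thm:upper}, \alg\ is consistent.

\begin{corollary}\label{cor:main}
Suppose $\min\{A,\ln n\}=o(\Lambda)$, which holds if $n$ is fixed or $\epsilon$ is fixed. Let $\delta\le\epsilon/T$. At every $q$, each consistent $(\epsilon,\delta)$-private algorithm has $\max_j\Reg_j(q)\ge V-o(\Lambda)$, and \alg\ has $\max_j\Reg_j(q)=V+o(\Lambda)$. For identical agents and $\epsilon\ge1/T$, this optimal regret is
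\[
(C+o(1))\Big(\ln\frac1\epsilon+\frac{\ln(\epsilon T)}n\Big).
\]
If $A=o(\Lambda)$, the lower bound holds for consistent non-private algorithms too.
\end{corollary}
\begin{proof}
Since $\mathcal N$ is finite, consistency gives $\ln(1+\bar\Reg)=o(\Lambda)$. Divide the error terms of Theorems~\ref{thm:upper} and~\ref{thm:lower} by $\Lambda$, pass to the limit, and let $\xi\to0$. Then apply Claim~\ref{claim:hom}.
\end{proof}

\begin{itemize}
\item \textit{Gain from federation.} Fix $n\ge2$ identical agents with $C>0$, and let $\epsilon=T^{-a+o(1)}$ with $0\le a\le1$. A lone agent's optimal regret is $(C+o(1))\ln T$, by the case $n=1$. The ratio of the optimal individual regrets with and without federation therefore tends to $a+(1-a)/n$. It equals $1/n$ exactly when $a=0$.
\item \textit{An explicit instance.} Take one producer with capacity $1$, cost $c<\alpha<1$ and quality $q<\alpha$. Buying nothing is optimal, and the alternatives are $\lambda\in[\alpha,1)$. Hence $C=L_j/\kl(q,\alpha)>0$. So the term $\ln(1/\epsilon)$ in Theorem~\ref{thm:upper} cannot be removed.
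\item \textit{Gain from diversity.} If every producer occurs in an optimal vector of some agent, then $F=[m]$ and \eqref{eq:shared} is vacuous. In this case $V=A\max_jC_j$, so the whole leading term is due to privacy.
\end{itemize}

\section{Conclusion and Future Work}

The $1/n$ reduction in regret of~\cite{solanki} needs neither identical agents, nor a known margin, nor the exchange of raw data. Under pure DP, the additional regret is logarithmic in $1/\epsilon$, and the program \eqref{eq:own}--\eqref{eq:shared} gives the optimal leading term for every fixed number of agents.

The results have limits. The constants $K_\xi$ come from a compactness argument and may be very large. The plan optimizes over all procurement vectors, so we make no claim of computational efficiency. Privacy covers purchases and their outcomes, while costs and capacities are public. We do not determine the optimal constant when $\ln n$ and $\ln(1/\epsilon)$ are both at least of order $\Lambda$, or when $\ln(1/\epsilon)$ is at least of that order and $\delta>\epsilon/T$. These regimes, and an efficient planner, are natural next steps.

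\end{document}
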